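# Large Language Models as Low-Rank Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model with vocabulary size $T$ and context window $K$ is a Markov chain on $T^K$ states. Its stationary distribution describes the text it produces in the long run. This distribution has been regarded as intractable, and the chain can need $e^{\Omega(K)}$ steps to reach it. We prove that for every fixed smooth softmax transformer, of any depth and at any positive temperature, the stationary distribution can be sampled in time $\exp(\mathrm{polylog}(K/\epsilon))$. Any of its entries can be computed to relative error $\epsilon$ in the same time. The reason is structural: after $O(K\log K)$ steps, the transition matrix is entrywise within a quasi-polynomial factor of a matrix of quasi-polynomial nonnegative rank. We also locate the attention scale at which tractability ends. If attention scores are multiplied by $\beta=o(\log K)$, the algorithm takes time $\exp(K^{o(1)})$. If $\beta$ may be as large as $\gamma\log K$, for any fixed $\gamma>0$, sampling is NP-hard.

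## 1 Introduction

A large language model (LLM) that generates from its last $K$ tokens defines a Markov chain on contexts. Zekri et al. (2024) showed that this chain has a unique stationary distribution $\pi$, and used $\pi$ to interpret looping and loss of coherence. They computed it for $T=2$ and $K=3$, and described it as intractable in general.

Three obstacles support that view. Linear algebra on the transition matrix costs at least $T^K$. Running the model does not help, because even a one-layer transformer can mix exponentially slowly. Samplers for Gibbs measures do not apply, because the chain is not reversible and $\pi$ has no known formula, even up to normalization.

With hardmax attention and greedy decoding, a window of length $K$ can moreover carry any computation that uses space $K$ (Li and Wang, 2025). Positive results on long-run behavior have relied on contraction. Blumer et al. (2026) prove convergence for a growing context above a model-dependent temperature, and Sana et al. (2026) prove rapid mixing for masked models with weak interactions. Both show that their conclusion can fail at low temperature.

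This paper shows that $\pi$ is tractable for softmax transformers with no contraction or mixing assumption. The idea is to study the chain conditioned on both its first and its last context. However unlikely the conditioning, the middle of such a trajectory is controlled by one short list of first-order Markov laws.

**Main contributions.**

1) We prove that the $O(K\log K)$-step transition matrix has small approximate nonnegative rank. The approximation is multiplicative, so it covers exponentially rare transitions (Theorem 3.4).

2) We give a quasi-polynomial algorithm for $\pi$ (Theorem 4.1), and a perturbation bound that involves neither the mixing time nor $T^K$ (Theorem 4.2).

3) We prove NP-hardness at logarithmic attention scale (Theorem 4.3).

| Work | Process | Temperature | Conclusion |
|---|---|---|---|
| Zekri et al. (2024) | sliding window | any | convergence in $e^{O(K)}$ steps |
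| Sana et al. (2026) | masked resampling | high | rapid mixing |
| Blumer et al. (2026) | growing context | high | unique limit |
| **This paper** | sliding window | any | $\pi$ in quasi-polynomial time |

*Table 1: Positive results on long-run generation.*

**Related techniques.** Gibbs measures of low complexity are known to be close to mixtures of product measures (Chatterjee and Dembo, 2016; Austin, 2019; Eldan, 2020). Koehler et al. (2022) sample approximately low-rank Ising models despite slow mixing. These results start from an explicit density, which $\pi$ lacks. Braverman et al. (2012) show that noise makes invariant measures computable in fixed dimension. The tools we borrow are credited where they are used.

**Organization of the paper.** Section 2 fixes the model. Section 3 states the low-rank structure, and Section 4 its consequences. The proofs are in the appendix.

## 2 Background Knowledge

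**Markov chains.** Let $\mathcal V$ be a vocabulary of size $T$, let $K\ge2$, and let $p(a\mid s)>0$ be a next-token kernel on contexts $s\in\mathcal V^K$. The matrix $Q$ sends $s$ to $(s_2,\dots,s_K,a)$ with probability $p(a\mid s)$. Shorter prompts are transient, so we omit them. We write $\pi$ for the stationary distribution and set
$$J=\lceil\log_2(2\sqrt K)\rceil,\qquad G=Q^K,\qquad P=G^{4J+6}.$$
One step of $P$ generates $O(K\log K)$ tokens. Matrix inequalities are entrywise, and $X=e^{\pm\eta}Y$ means $e^{-\eta}Y\le X\le e^{\eta}Y$.

**Transformer model.** Position $j$ starts from $z_j=e_j(s_j)$, where $e_j$ is an arbitrary map from $\mathcal V$ to the unit ball of $\mathbb R^r$. Each of $L$ layers performs the update
$$z_i\leftarrow\Psi\Bigg(z_i,\ \bigg(\frac{\sum_{j\le n_i}e^{\beta\sigma_h(z_i,z_j)}\,v_h(z_j)}{\sum_{j\le n_i}e^{\beta\sigma_h(z_i,z_j)}}\bigg)_{h\le H}\Bigg).$$
The maps $\Psi,\sigma_h,v_h$ are $C^2$ and may vary with the layer. The number $\beta\ge1$ is the *attention scale*. Either $n_i=i$ throughout (causal mask) or $n_i=K$ throughout. The output is $p(\cdot\mid s)=\mathrm{softmax}(W_Uz_K/\tau)$, with temperature $\tau>0$.

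This covers residual connections, GELU and SwiGLU blocks, normalization with a positive regularizer, and learned or rotary positions. Mean pooling is one more layer with zero scores.

The *architecture* consists of $T,r,L,H,\tau,W_U$, the mask and the layer maps. An *instance* consists of $K$, $\beta$ and the embeddings. Running times count real arithmetic operations, comparisons, random draws, and evaluations of $\exp$, $\log$, the layer maps and their derivatives.

## 3 Large Language Models as Low-Rank Markov Chains

### 3.1 Low-Rank Formalization

We first isolate the property of transformers that we use. Let $\Delta$ be the simplex on $\mathcal V$, and identify tokens with its vertices. Write $\partial_{k,c}$ for the derivative in the coordinate $m_k(c)$ of $m\in\Delta^K$.

**Definition 3.1 (Diffuse kernel).** Let $\Lambda\ge T+30\log(eK)$. The kernel $p$ is *$\Lambda$-diffuse* if there exist

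- functions $F_{ba}:\Delta^K\to[-\log\Lambda,0]$, of class $C^1$ near $\Delta^K$, with $F_{s_Ka}(s)=\log p(a\mid s)$, and
- for each $m\in\Delta^K$, a set $\mathcal T(m)$ of at most $\Lambda K^2$ *tests* $g\in\mathbb R^{K\times\mathcal V}$ with $|g_j(c)|\le j^{-1/2}$,

such that for every $F=F_{ba}$ and all $m,m',k,c$, with $d=\max_{g\in\mathcal T(m)}|\langle g,m'-m\rangle|$,
$$|\partial_{k,c}F(m)|\le\frac\Lambda K,\qquad |F(m')-F(m)|\le\frac{\Lambda d}{\sqrt K},\qquad |\partial_{k,c}F(m')-\partial_{k,c}F(m)|\le\frac{\Lambda d}{K\sqrt k}.\tag{1}$$

The first bound is a form of the low sensitivity observed by Hahn (2020). The other two say that polynomially many linear statistics control the model and its gradient. The last token may have a large influence, through the index $b$. A $\Lambda$-diffuse kernel remains diffuse when $\Lambda$ increases.

**Proposition 3.2.** *Every instance of a fixed architecture is $\Lambda$-diffuse with $\Lambda=(e^\beta\log K)^C$, where $C$ depends only on the architecture. The functions $F_{ba}$, their gradients and the tests are computable in time $O(K^3)$.*

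Let $N$ be a positive multiple of $K$. The *bridge* from $s$ to $s'$ is the law $\mu$ of the $N$ tokens generated after $s$, conditioned on the next $K$ tokens being $s'$. The following proposition is the core of the paper.

**Proposition 3.3 (Bridges).** *There is an absolute constant $C$ with the following property. Let $p$ be $\Lambda$-diffuse, let $\mu$ be a bridge with $N\le\Lambda K$, and let $I\subseteq[N]$ be an interval. There are positive inhomogeneous first-order Markov laws $\xi_1,\dots,\xi_D$ on $\mathcal V^I$, with $D\le e^{\Lambda^C}$, such that with probability at least $1-e^{-\Lambda}$ over $x\sim\mu$, some index $z$ satisfies*
$$\mu(x_I\mid x_{I^c})\le e^{\Lambda^C}\xi_z(x_I)\qquad\text{and}\qquad \mathrm{KL}\big(\xi_z\,\|\,\mu(\cdot\mid x_{I^c})\big)\le\Lambda^C.\tag{2}$$
*If at least $(2J+1)K$ positions of $[N]$ lie on each side of $I$, the list does not depend on $s$ and $s'$. For transformers, the list is computable in time $e^{\Lambda^C}$.*

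Because one list serves all pairs of endpoints, it yields a factorization.

**Theorem 3.4 (Low rank).** *For each architecture there is $C$ such that the following holds, with $\Gamma=\exp((e^\beta\log K)^C)$. Every instance admits positive matrices $A\in\mathbb R^{T^K\times D}$ and $B\in\mathbb R^{D\times T^K}$ such that*
$$AB\le P\le\kappa\,AB,\qquad D,\kappa\le\Gamma .$$

### 3.2 Illustration on a Toy Model

Some kernels can be solved exactly.

**Lemma 3.5.** *Let $\mathcal E$ be a function on $\mathcal V^{K+1}$ that is invariant under cyclic shifts, and let $p(a\mid s)\propto e^{\mathcal E(s,a)}$. Then $\pi$ is the law of the first $K$ coordinates under the Gibbs law proportional to $e^{\mathcal E}$.*

*Proof.* If $s$ has that law, then $(s,a)$ has the Gibbs law. By invariance, its last $K$ coordinates have the law of $s$. ∎

Take $\mathcal V=\{\pm1\}$ and $\mathcal E(x)=(K+1)\bar x^2$, where $\bar x$ is the mean of $x$. The kernel is a single uniform attention head, and $\pi$ is a marginal of the low-temperature Curie–Weiss law. It has two wells, at $\bar s\approx\pm0.96$. Passing between them requires visiting balanced contexts, which have mass $e^{-\Omega(K)}$. By the bottleneck bound (Levin and Peres, 2017, Chapter 7), the mixing time is $e^{\Omega(K)}$.

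Now add $\eta(K+1)\psi(\bar x)$ to $\mathcal E$, where $\psi$ rises smoothly from $0$ to $1$ on $[-\frac12,\frac12]$ and is constant elsewhere. The kernel does not change inside either well, yet the odds between the wells are multiplied by $e^{\eta(K+1)}$. Thus $\pi$ depends on contexts that a simulation almost never visits. This is why Theorem 3.4 has to be multiplicative.

## 4 Complexity and Stability of the Stationary Distribution

### 4.1 Main Result: A Quasi-Polynomial Algorithm

**Theorem 4.1 (Stationary distribution).** *For each architecture there are a constant $C$ and a randomized algorithm with the following guarantee. Given an instance and $\epsilon\in(0,\frac12]$, it runs in time*
$$\exp\Big(\big(e^\beta\log(K/\epsilon)\big)^C\Big)$$
*and returns prompts $u_1,\dots,u_M$ and a probability vector $\lambda$. With probability at least $1-\epsilon$,*
$$\sum_{i=1}^M\lambda_i\,P(u_i,s)=e^{\pm\epsilon}\,\pi(s)\qquad\text{for all }s\in\mathcal V^K.$$
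*Within the same time bound, one can sample $\pi$ to total variation $\epsilon$. One can also compute any given $\pi(s)$ within a factor $e^{\pm\epsilon}$, with probability at least $1-\epsilon$.*

The time is quasi-polynomial for a fixed transformer, and more generally for $\beta=O(\log\log K)$. The algorithm has three steps.

1. Draw the prompts $u_i$ independently from the uniform mixture $\nu$ of an endpoint-independent list from Proposition 3.3.
2. Estimate the $M\times M$ matrix $P^2(u_i,u_j)/\nu(u_j)$ by importance sampling of bridges.
3. Normalize its rows, and let $\lambda$ be its stationary vector.

To sample, draw $i\sim\lambda$ and let the LLM continue $u_i$ for $O(K\log K)$ tokens.

### 4.2 Stability

Standard perturbation bounds multiply an error in the kernel by the mixing time or by the number of states (see O'Cinneide, 1993, for the latter). Both can be exponential here.

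**Theorem 4.2 (Stability).** *Let $p$ be a transformer kernel and let $\Gamma$ be as in Theorem 3.4, with $C$ large enough. If any kernel $\tilde p$ satisfies $\tilde p=e^{\pm\eta}p$ with $\eta\le1/\Gamma$, then its stationary distribution satisfies $\tilde\pi=e^{\pm\Gamma\eta}\pi$.*

For a fixed transformer, $\mathrm{polylog}(K)$ correct bits per logit therefore determine every entry of $\pi$ to small relative error, even under adversarial rounding.

### 4.3 Hardness at Logarithmic Attention Scale

**Theorem 4.3 (Hardness).** *For every $\tau>0$ there is a one-layer, one-head architecture with $T=2$ for which the following holds, for every $\gamma>0$. Sampling $\pi$ to total variation $\frac14$ on instances with $\beta\le\gamma\log K$ is NP-hard under randomized reductions.*

For $\beta=o(\log K)$, Theorem 4.1 takes time $\exp(K^{o(1)})$. This cannot extend to $\beta\le\gamma\log K$ unless every problem in NP has a randomized algorithm of time $\exp(n^{o(1)})$. The scale $\log K$ is also critical for fast attention (Alman and Song, 2023) and for token clustering (Chen et al., 2025). Those results concern a single forward pass.

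## 5 Conclusion

The stationary distribution of a fixed smooth softmax transformer is, up to small relative error, a mixture of short continuations of quasi-polynomially many prompts. This mixture can be found without waiting for the chain to mix.

The result is asymptotic in $K$. Its exponent depends on the depth, weights, vocabulary and temperature, and we do not claim a practical algorithm. The proof does not cover ReLU blocks or heads restricted to a short local window. Whether polynomial time is possible for fixed $\beta$ remains open.

## References

- Alman, J. and Song, Z. Fast attention requires bounded entries. *NeurIPS*, 2023.
- Austin, T. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*, 2019.
- Blumer, K., Juan, D.-C., Kleinberg, J., Kumar, R., Rashtchian, C. and Tomkins, A. Asymptotic behavior of transformers. arXiv:2610.19358, 2026.
- Braverman, M., Grigo, A. and Rojas, C. Noise vs computational intractability in dynamics. *ITCS*, 2012.
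- Chatterjee, S. Stein's method for concentration inequalities. *Probab. Theory Relat. Fields*, 2007.
- Chatterjee, S. and Dembo, A. Nonlinear large deviations. *Adv. Math.*, 2016.
- Chen, S., Lin, Z., Polyanskiy, Y. and Rigollet, P. Critical attention scaling in long-context transformers. Preprint, 2025.
- Codenotti, B., Gerace, I. and Vigna, S. Hardness results and spectral techniques for combinatorial problems on circulant graphs. *Linear Algebra Appl.*, 1998.
- Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
- Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- Hahn, M. Theoretical limitations of self-attention in neural sequence models. *TACL*, 2020.
- Koehler, F., Lee, H. and Risteski, A. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.
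- Levin, D. and Peres, Y. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
- Li, Q. and Wang, Y. Constant bit-size transformers are Turing complete. arXiv:2506.12027, 2025.
- Mallet-Paret, J. Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. *J. Differential Equations*, 1976.
- Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.
- O'Cinneide, C. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- Paulin, D. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 2015.
- Rust, J. Using randomization to break the curse of dimensionality. *Econometrica*, 1997.
- Sana, S., Wolf, S., Mehta, N., Shah, A., Shaikh, A., Goodman, J. and Levine, L. Mixing times of Glauber dynamics on masked language models. arXiv:2605.16378, 2026.
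- Trevisan, L., Tulsiani, M. and Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- Zekri, O., Odonnat, A., Benechehab, A., Bleistein, L., Boullé, N. and Redko, I. Large language models as Markov chains. arXiv:2410.02724, 2024.

# Appendix

**Roadmap.** Appendix A fixes notation. Appendix B.1 shows that transformers are diffuse. Appendices B.2 to B.5 use only that property and its computability. Appendix B.6 proves hardness.

## A Notations

We write $[N]=\{1,\dots,N\}$. In B.2 to B.5, $C$ denotes an absolute constant that may change from line to line, and $a\lesssim b$ means $a\le\Lambda^Cb$. In particular, $T\lesssim1$ and $\log K\lesssim1$. Numbered constants $C_1,C_2,\dots$ are absolute and are chosen in that order.

We use one elementary fact repeatedly. If two laws are proportional to $e^f$ and $e^{f'}$, with $\|f-f'\|_\infty\le\epsilon$, then their $\ell_1$ distance is at most $4\epsilon$.

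## B Proofs

### B.1 Proof of Proposition 3.2

In this proof, $a\preceq b$ means $a\le(e^\beta\log K)^Cb$, with $C$ depending only on the architecture.

**Step 1: Extension to $\Delta^K$.** Keep one state $z_i(b)$ for each position $i$ and token $b$, starting from $e_i(b)$. A layer acts by
$$y_i(b)=\frac1{n_i}\sum_{j\le n_i}\sum_c m_j(c)\,\psi\big(z_i(b),z_j(c)\big),\qquad z_i^+(b)=\tilde\Psi\big(z_i(b),y_i(b)\big).$$
Here $\psi$ lists the vectors $e^{\beta\sigma_h}(1,v_h)$, and $\tilde\Psi$ divides numerators by denominators and applies $\Psi$. After the last layer, set $F_{ba}(m)=\log\mathrm{softmax}(W_Uz_K(b)/\tau)_a$. When $m=s$, the state $z_i(s_i)$ is the true hidden state, so $F_{s_Ka}(s)=\log p(a\mid s)$.

Attention outputs are convex combinations of values. Hence all states lie in a ball that depends only on the architecture, and $F$ is bounded. Each denominator lies in $[e^{-C\beta},e^{C\beta}]$, and each numerator has norm at most $C$ times its denominator. These constraints define convex sets, on which $\psi$, $\tilde\Psi$ and their first two derivatives are $\preceq1$.

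**Step 2: Induction on layers.** Fix $(k,c_0)$. A dot denotes $\partial_{k,c_0}$, and a prime denotes evaluation at $m'$. Note that $j\le n_i$ implies $j\le n_j\le n_i$. In particular, $\dot z_i=0$ when $k>n_i$. We prove that, for suitable tests and uniformly in the token argument,
$$|z_i'-z_i|\preceq\frac d{\sqrt{n_i}},\qquad|\dot z_i|\preceq\frac1{n_i},\qquad|\dot z_i'-\dot z_i|\preceq\frac d{n_i\sqrt k}.\tag{3}$$
The left sides vanish at the input. Assume (3) before some layer. We first prove it for $y_i$. We have
$$y_i'-y_i=\frac1{n_i}\sum_{j,c}(m'_j-m_j)(c)\,\psi+\frac1{n_i}\sum_{j,c}m_j'(c)(\psi'-\psi).$$
Add to $\mathcal T(m)$ each coordinate of $(j,c)\mapsto\mathbf 1_{j\le n_i}\,n_i^{-1/2}\psi(z_i(b),z_j(c))$, divided by a factor $\preceq1$ so that it is at most $j^{-1/2}$. The first term is then $\preceq d/\sqrt{n_i}$. So is the second, because $|\psi'-\psi|\preceq d/\sqrt j$.

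For the derivatives we may assume $k\le n_i$. Then
$$\dot y_i=\frac1{n_i}\psi\big(z_i(b),z_k(c_0)\big)+\frac1{n_i}\sum_{j,c}m_j(c)\,\omega_j(c),\qquad\omega_j(c)=\partial_1\psi\,\dot z_i(b)+\partial_2\psi\,\dot z_j(c).$$
By (3), $|\omega_j|\preceq1/n_i+\mathbf 1_{k\le n_j}/n_j$. This is at most $2/j$, which gives $|\dot y_i|\preceq1/n_i$. It is also at most $2/\sqrt{kj}$. We may therefore add to $\mathcal T(m)$ each coordinate of $(j,c)\mapsto\mathbf 1_{j\le n_i}\sqrt k\,\omega_j(c)$, divided by a factor $\preceq1$.

The difference $\dot y_i'-\dot y_i$ has three parts, each $\preceq d/(n_i\sqrt k)$. The change in the first term of $\dot y_i$ is bounded by (3). The sum $n_i^{-1}\sum(m'-m)\omega$ is bounded by the new tests. For $n_i^{-1}\sum m'(\omega'-\omega)$, sum over $j$ the bound
$$|\omega_j'-\omega_j|\preceq\frac d{\sqrt{n_j}}\Big(\frac1{n_i}+\frac{\mathbf 1_{k\le n_j}}{n_j}\Big)+\frac d{n_j\sqrt k}\preceq\frac d{j\sqrt k}.$$

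The chain rule transfers (3) from $(z_i,y_i)$ to $z_i^+$. The only new term is $\preceq d\,n_i^{-3/2}\le d/(n_i\sqrt k)$. The same computation transfers (3) from $z_K$ to $F$, which gives (1). There are $O(K^2)$ tests, and the recursions above take time $O(K^3)$. ∎

### B.2 Proof of Proposition 3.3

**Overview of the proof.** Linearizing the log-likelihood at a trajectory gives a first-order Markov law. A typical trajectory agrees with its own linearization on any fixed test, up to noise. An approximation of the linearization therefore gives an approximation of the trajectory, and a few further guesses halve the error. Each halving costs $2K$ positions on each side. After $J$ halvings, the error reaches the noise level.

Assume $K>\Lambda^3$. Otherwise the uniform law alone satisfies (2), since all log-probabilities involved have size $\lesssim K\lesssim1$.

#### B.2.1 The Log-Likelihood and Its Gradient

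A *configuration* is a sequence $x_{-K},\dots,x_{N+K}$ consisting of a fixed dummy token, then $s$, then $N$ free tokens, then $s'$. The *edges* are the indices $t\in E=\{1-K,\dots,N+K\}$, so $|E|\lesssim K$.

Let $\mathcal M$ be the set of families $m=(m_t)_{t\in E}$ of laws on $\mathcal V^2$. A configuration defines $\mathbf x\in\mathcal M$, where $\mathbf x_t$ is the point mass at $(x_{t-1},x_t)$. Let $m^{(u)}\in\Delta^K$ list the second marginals of $m_{u-K},\dots,m_{u-1}$, and set
$$\mathcal H(m)=\sum_{u=1}^{N+K}\big\langle m_u,F(m^{(u)})\big\rangle,\qquad\text{so that}\qquad e^{\mathcal H(\mathbf x)}=G^{N/K+1}(s,s')\,\mu(x).\tag{4}$$
The function $\mathcal H$ does not depend on $s,s'$. Its gradient $h(m)$ is
$$h_t(m)(b,a)=\mathbf 1_{t\ge1}F_{ba}(m^{(t)})+\sum_u\big\langle m_u,\partial_{k,a}F(m^{(u)})\big\rangle,\tag{5}$$
where $u$ ranges over $(t,t+K]\cap[N+K]$ and $k=t-u+K+1$. Thus $h(m)$ is *admissible*, meaning that
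$$h_t(b,a)=\alpha_t(b,a)+\gamma_t(a),\qquad-\log\Lambda\le\alpha_t\le0,\qquad|\gamma_t|\le\Lambda.$$

Let $\mathcal T_t(m)$ consist of the following linear functionals of $v$:

- $\Lambda^{-2}\langle g,v^{(u)}\rangle$, for $u\in[t,t+K]\cap[N+K]$ and $g\in\mathcal T(m^{(u)})$;
- $\Lambda^{-2}\sqrt K\sum_u\langle v_u,\partial_{k,a}F(m^{(u)})\rangle$, for $a\in\mathcal V$, with the sum as in (5).

There are $\lesssim K^3$ of them. Each has Euclidean norm at most $1$ and is supported on $[t-K,t+K]$. Write $|v|_{m,t}$ for the largest of their absolute values at $v$.

**Lemma B.1.** *For all $m,m'\in\mathcal M$ and $t\in E$,*
$$\|h_t(m')-h_t(m)\|_\infty\lesssim K^{-1/2}\,|m'-m|_{m,t},\tag{6}$$
$$\|h_t(m')-h_t(m)\|_\infty\lesssim K^{-1}\|m'-m\|_1.\tag{7}$$

*Proof.* Let $d_u$ be the quantity $d$ of Definition 3.1 for $m^{(u)}$ and $m'^{(u)}$. By (5) and (1), each entry of the difference is at most
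$$\mathbf 1_{t\ge1}\big|F_{ba}(m'^{(t)})-F_{ba}(m^{(t)})\big|+\Big|\sum_u\langle m_u'-m_u,\partial_{k,a}F(m^{(u)})\rangle\Big|+\sum_u\frac{\Lambda d_u}{K\sqrt k}.$$
For (6), apply the second bound of (1) to the first term and the second kind of test to the second. For the third, use $\sum_kk^{-1/2}\le2\sqrt K$.

For (7), the first bound of (1) handles the first two terms. In the third, $d_u\le\sum_jj^{-1/2}\|(m'-m)_{u-K-1+j}\|_1$. A fixed edge receives the coefficient $\frac\Lambda K\sum_u(kj)^{-1/2}$. As $u$ varies, $k$ and $j$ each take distinct values in $[K]$, so this sum is at most $\log(eK)$ by Cauchy–Schwarz. ∎

#### B.2.2 Local Markov Laws

Let $h$ be admissible, let $I'\subseteq[N]$ be an interval, and let $y$ be a configuration. Write $\xi^h_{I',y}$ for the law proportional to $e^{\langle h,\mathbf x\rangle}$ on configurations that agree with $y$ off $I'$.

Let $x^\circ$ be the configuration whose free tokens all equal the dummy token. Set $w=\lceil\Lambda^2\rceil$ and $W_t=[t-w,t+w]\cap[N]$, and note that $w+1\le K$. Let $\phi_t(h)$ be the law of $(x_{t-1},x_t)$ under $\xi^h_{W_t,x^\circ}$.

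**Lemma B.2.** *Let $h,h'$ be admissible.*

*(a) If $I'\supseteq W_t$, the law of $(x_{t-1},x_t)$ under $\xi^h_{I',y}$ is within $4/K$ of $\phi_t(h)$ in $\ell_1$.*

*(b) $\|\phi_t(h)-\phi_t(h')\|_1\lesssim\max_{|u-t|\le w+1}\|h_u-h_u'\|_\infty$.*

*(c) If changing $x_u$ changes a function $R$ by at most $c_u$, then under $\xi^h_{I',y}$ we have $\mathbb Ee^{\lambda(R-\mathbb ER)}\le e^{\lambda^2\Lambda^2\|c\|_2^2/2}$ for all real $\lambda$.*

*Proof.* Read from left to right, $\xi^h_{I',y}$ is a Markov chain. Its transition from $b$ to $a$ is proportional to $e^{\alpha_u(b,a)}q_u(a)$, where $q_u$ is a probability vector that does not depend on the left boundary token. Every row therefore dominates $q_u/\Lambda$. Two copies can be coupled to disagree after $j$ steps with probability at most $(1-1/\Lambda)^j$. The same holds from right to left.

For (a), condition on the tokens off $W_t$. Each token adjacent to $W_t$ either belongs to $s$ or $s'$, or is at distance at least $w$ from the pair. Change these tokens to those of $x^\circ$ one at a time, and use $(1-1/\Lambda)^w\le1/K$.

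Part (b) follows from the fact in Appendix A.

Part (c) is the Marton coupling argument (Paulin, 2015). The Doob martingale of $R$ has increment at $u$ bounded by $\sum_{v\ge u}c_v(1-1/\Lambda)^{v-u}$. By Young's inequality, these bounds have Euclidean norm at most $\Lambda\|c\|_2$. Apply Hoeffding's lemma to each increment. ∎

#### B.2.3 A Trajectory Agrees with Its Linearization

Define $\zeta(x)=\mathbf x-\phi(h(\mathbf x))$. The next proof follows the exchangeable-pair method of Chatterjee (2007).

**Lemma B.3.** *For every fixed $g$ with $\|g\|_2\le1$ and every $\ell\ge0$,*
$$\mu\big(|\langle g,\zeta\rangle|>\Lambda^C+\ell\big)\le2e^{-\ell}.$$

*Proof.* Write $f=\langle g,\zeta\rangle=\sum_tf_t$ with $f_t=\langle g_t,\zeta_t\rangle$, and let $c_t=\|g_t\|_\infty$. Then $|f_t|\le2c_t$, $\sum_tc_t^2\le1$ and $\sum_tc_t\lesssim\sqrt K$. Let $\mathbb E_t$ denote expectation under $\mu$ given the tokens off $W_t$.

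Suppose $x,x'$ agree off $W_t$, so that $\|\mathbf x'-\mathbf x\|_1\lesssim1$. By (7) and Lemma B.2(b), for every edge $u$,
$$\|\phi_u(h(\mathbf x'))-\phi_u(h(\mathbf x))\|_1\lesssim\frac1K,\qquad\big|\mathcal H(\mathbf x')-\mathcal H(\mathbf x)-\langle h(\mathbf x),\mathbf x'-\mathbf x\rangle\big|\lesssim\frac1K.$$
The first bound gives
$$|f(x')-f(x)|\le b_t:=2\sum_{|u-t|\le w+1}c_u+\Lambda^CK^{-1/2},\qquad\text{and}\qquad\sum_tc_tb_t\lesssim1.$$
The second shows that the conditional law on $W_t$ is within $\lesssim1/K$ of $\xi^{h(\mathbf x)}_{W_t,x}$. Together with Lemma B.2(a) and the first bound, this gives $|\mathbb E_tf_t|\lesssim c_t/K$.

Take $x,x'$ conditionally independent under $\mathbb E_t$. Since $|e^a-e^{a'}|\le|a-a'|(e^a+e^{a'})/2$,
$$|\mathrm{Cov}_t(f_t,e^{\lambda f})|=\tfrac12\big|\mathbb E_t\big[(f_t(x)-f_t(x'))(e^{\lambda f(x)}-e^{\lambda f(x')})\big]\big|\le2|\lambda|c_tb_t\,\mathbb E_te^{\lambda f}.$$
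Summing over $t$ gives $|\mathbb Efe^{\lambda f}|\lesssim\mathbb Ee^{\lambda f}$ for $|\lambda|\le1$. Integrating in $\lambda$ gives $\log\mathbb Ee^{f}\lesssim1$ and $\log\mathbb Ee^{-f}\lesssim1$. Markov's inequality concludes. ∎

#### B.2.4 Constructing the List

Let $\bar I=I\cup\{\max I+1\}$ be the set of edges that touch $I$. We refine a cover one scale at a time, as in dimension bounds for attractors (Mallet-Paret, 1976). Each refinement is a weak regularity argument (Frieze and Kannan, 1999; Trevisan et al., 2009).

**Lemma B.4.** *There are a list $\mathcal L\subset\mathcal M$ with $\log|\mathcal L|\lesssim1$, a number $\theta\lesssim1$, and an event $\Omega$ with $\mu(\Omega)\ge1-e^{-2\Lambda}$, such that the following holds. For each $x\in\Omega$, some $m\in\mathcal L$ satisfies*
$$|\mathbf x-m|_{m,t}\le2\theta\qquad\text{and}\qquad|\mathbf 1_{\bar I}\,\zeta(x)|_{m,t}\le\theta\qquad\text{for all }t\in\bar I.$$
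*The list has the independence and computability properties stated in Proposition 3.3.*

*Proof.* Let $\theta\ge1$ be a parameter, fixed in Step 2. For $0\le k\le J$, let $I_k$ be the set of edges within distance $2K(J-k)$ of $\bar I$, and let $\theta_k=\max\{2^{1-k}\sqrt K,\theta\}$. Then $\theta_k\le2\theta_{k+1}$ and $\theta_J=\theta$. Say that $m$ *fits $x$ at level $k$* if
$$|\mathbf x-m|_{m,t}\le2\theta_k\qquad\text{for all }t\in I_k.$$
Every $m$ fits every $x$ at level $0$, because a test involves at most $2K+1$ edges.

**Step 1: Refinement.** For $k<J$, let $U$ be the set of edges within distance $K$ of $I_{k+1}$. Let $\Phi_k(m)\in\mathcal M$ equal $\phi(h(m))$ on $U$ and be uniform elsewhere. All edges within distance $w+1$ of $U$ lie in $I_k$. So if $m$ fits $x$ at level $k$, then (6), Lemma B.2(b) and $|E|\lesssim K$ give
$$\|\Phi_k(m)-\Phi_k(\mathbf x)\|_2\le\Lambda^{C_1}\theta_{k+1},\tag{8}$$
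where $C_1$ does not depend on $\theta$.

A *move* replaces $m$ by the Euclidean projection onto $\mathcal M$ of $m+\theta_{k+1}g$, for some $t\in I_{k+1}$ and $g\in\pm\mathcal T_t(m)$. Let $\mathcal L_0$ contain only the uniform element of $\mathcal M$. Let $\mathcal L_{k+1}$ contain everything reachable from $\Phi_k(\mathcal L_k)$ in at most $\Lambda^{2C_1}$ moves. Set $\mathcal L=\mathcal L_J$.

**Step 2: Choice of $\theta$.** Each move has $\lesssim K^4$ options, and $J\le\Lambda$. Hence the lists and their tests have total size at most $e^{\Lambda^{C_2}}$, whatever $\theta$ is. Let $\Omega$ be the event that $|\langle g,\zeta\rangle|\le\theta$ and $|\langle\mathbf 1_{\bar I}g,\zeta\rangle|\le\theta$ for all these tests $g$. The tests are deterministic. By Lemma B.3 and a union bound, taking $\theta=\Lambda^{C_3}$ with $C_3$ large gives $\mu(\Omega)\ge1-e^{-2\Lambda}$.

**Step 3: Induction.** Let $x\in\Omega$, and suppose some $m^-\in\mathcal L_k$ fits $x$ at level $k$. Put $m^*=\Phi_k(\mathbf x)$ and start from $m=\Phi_k(m^-)$. While some allowed $g$ has $\langle g,m^*-m\rangle>\theta_{k+1}$, make the corresponding move.

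Since $\|g\|_2\le1$ and projection is nonexpansive, each such move lowers $\|m-m^*\|_2^2$ by at least $\theta_{k+1}^2$. By (8), the process stops within $\Lambda^{2C_1}$ moves, at an element of $\mathcal L_{k+1}$. For $t\in I_{k+1}$, the tests are supported in $U$, where $\mathbf x=m^*+\zeta$. Hence $|\mathbf x-m|_{m,t}\le\theta_{k+1}+\theta$, and $m$ fits $x$ at level $k+1$. Level $J$ gives the claim.

The construction is explicit. The endpoints enter it only through the tokens of $x^\circ$ read by the maps $\Phi_k$. These lie within distance $2KJ+1$ of $I$. Under the margin condition of Proposition 3.3, they are all dummy tokens. ∎

#### B.2.5 Concluding the Proof

For $m\in\mathcal L$, let $\xi_m$ be the law of $x_I$ under $\xi^{h(m)}_{I,x^\circ}$. These laws form the list of Proposition 3.3.

For $y\in\mathcal V^I$, let $x^y$ be $x$ with $x_I$ replaced by $y$. Define
$$\mathcal B_{m,x}=\big\{y:\ |\mathbf x^y-m|_{m,t}\le\Lambda^{C_4}\text{ for all }t\in\bar I\big\}.$$
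This set depends on $x$ only through $x_{I^c}$.

**Step 1: The set is typical.** Let $x\in\Omega$, and let $m$ be given by Lemma B.4. We claim that for $C_4$ large,
$$x_I\in\mathcal B_{m,x}\qquad\text{and}\qquad\xi_m(\mathcal B_{m,x})\ge1-1/K.\tag{9}$$
The first part is immediate. For the second, draw $y\sim\xi_m$. The vector $\mathbf x^y-\mathbf x$ is supported on $\bar I$, where it equals
$$(\mathbf x^y-\mathbb E\mathbf x^y)+\big(\mathbb E\mathbf x^y-\phi(h(m))\big)+\big(\phi(h(m))-\phi(h(\mathbf x))\big)-\zeta(x).$$
By Lemma B.2(c), with probability at least $1-1/K$, the first term is $\lesssim1$ on all the $\lesssim K^4$ tests of $m$. The last term is controlled by Lemma B.4.

At edges $t$ with $[t-w-1,t+w+1]\subseteq I$, the two middle terms are $\lesssim K^{-1/2}$, by Lemma B.2(a), Lemma B.2(b) and (6). There are $O(w)$ other edges in $\bar I$. So both middle terms have Euclidean norm $\lesssim1$, which proves (9).

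**Step 2: Comparing the laws.** Fix any $m\in\mathcal L$ and any $x_{I^c}$. Abbreviate
$$\xi=\xi_m,\qquad\rho=\mu(\cdot\mid x_{I^c}),\qquad\mathcal B=\mathcal B_{m,x},\qquad R=\log(\rho/\xi).$$
Suppose that $\xi(\mathcal B)\ge1-1/K$ and $\rho(\mathcal B)\ge\delta_0$, where $\delta_0=e^{-2\Lambda}/|\mathcal L|$.

Up to an additive constant, and an error $\lesssim1$ from the two end edges, $R(y)$ equals
$$R_0(y)=\mathcal H(\mathbf x^y)-\langle h(m),\mathbf x^y\rangle.$$
For $y,y'\in\mathcal B$, the constraints defining $\mathcal B$ hold along the segment from $\mathbf x^y$ to $\mathbf x^{y'}$, by convexity. Integrating (6) along this segment shows that $R_0$ is Lipschitz on $\mathcal B$ for the Hamming distance, with constant $\lesssim K^{-1/2}$.

By McShane's extension, there is a function $\tilde R$ on $\mathcal V^I$ with the same Lipschitz constant and $|R-\tilde R|\lesssim1$ on $\mathcal B$. Let $\bar R=\mathbb E_\xi\tilde R$. Since $|I|\lesssim K$, Lemma B.2(c) gives
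$$\mathbb E_\xi e^{\lambda(\tilde R-\bar R)}\le e^{\lambda^2\Lambda^C}.$$
In particular, $R\ge\bar R-\Lambda^C$ on a subset of $\mathcal B$ of $\xi$-measure at least $\frac12$. As $\rho(\mathcal B)=\mathbb E_\xi[e^R\mathbf 1_{\mathcal B}]$, we obtain
$$\tfrac12e^{\bar R-\Lambda^C}\le\rho(\mathcal B)\le e^{\bar R+\Lambda^C}.$$
Since $\delta_0\le\rho(\mathcal B)\le1$, it follows that $|\bar R|\lesssim1$. Also $|R|\lesssim K$ everywhere. Therefore
$$\mathrm{KL}(\xi\|\rho)=-\mathbb E_\xi R\le\mathbb E_\xi|\tilde R|+\Lambda^C+\xi(\mathcal B^c)\max|R|\lesssim1.$$
Finally, $\mathbb E_\rho[e^R\mathbf 1_{\mathcal B}]=\mathbb E_\xi[e^{2R}\mathbf 1_{\mathcal B}]\le e^{\Lambda^C}$. By Markov's inequality, $\rho(\mathcal B\cap\{R>\Lambda^{C_5}\})\le\delta_0$ for $C_5$ large.

**Step 3: Union bound.** Given $m$ and $x_{I^c}$, the probability that (9) holds while (2) fails for $\xi_m$ is at most $\delta_0$. This is immediate if $\rho(\mathcal B)<\delta_0$, and follows from Step 2 otherwise. The total failure probability is at most $e^{-2\Lambda}+|\mathcal L|\delta_0\le e^{-\Lambda}$. ∎

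### B.3 Proof of Theorem 3.4

Put $n=2J+2$, so that $P=G^{2n+2}$. All bridges used from now on have $N\le(4n+3)K\le\Lambda K$.

Apply Proposition 3.3 with $N=(2n+1)K$ and $I$ the middle window of length $K$. The list does not depend on the endpoints. For $u,v\in\mathcal V^K$, define
$$a(u,z)=\exp\mathbb E_{y\sim\xi_z}\log G(u,y),\qquad b(z,v)=\exp\mathbb E_{y\sim\xi_z}\log\frac{G(y,v)}{\xi_z(y)}.$$
Given the rest of the bridge, the middle window has law $\rho_{u,v}=G(u,\cdot)G(\cdot,v)/G^2(u,v)$, where $u$ and $v$ are the adjacent windows. By definition,
$$a(u,z)\,b(z,v)=G^2(u,v)\,e^{-\mathrm{KL}(\xi_z\|\rho_{u,v})}.$$
Set $A=G^na/D$ and $B=bG^n$. Then
$$\frac{(AB)(s,s')}{P(s,s')}=\mathbb E_\mu\Big[\frac1D\sum_ze^{-\mathrm{KL}(\xi_z\|\rho_{u,v})}\Big].$$
The right side is at most $1$, and by (2) it is at least $e^{-\Lambda^C}/(2D)$. So the factorization holds with $\log(D\kappa)\lesssim1$. Proposition 3.2 concludes. ∎

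### B.4 Proof of Theorem 4.2

The next lemma combines splitting (Nummelin, 1978) with entrywise perturbation theory (O'Cinneide, 1993).

**Lemma B.5.** *Let $S$ be a stochastic matrix with entries at least $p_0>0$. Suppose $AB\le S\le\kappa AB$, for positive matrices $A,B$ of inner dimension $D$. Let $\tilde S=e^{\pm\eta}S$ be stochastic, with $\eta\le1/(16\kappa)$. Then the stationary laws satisfy*
$$\pi_{\tilde S}=e^{\pm\eta'}\pi_S,\qquad\eta'=64\,D\kappa\,\eta\log(10\kappa/p_0).$$

*Proof.* Rescale so that the rows of $B$ sum to $1$. Put $R=S-\frac12AB$ and $\tilde R=\tilde S-\frac12AB$. Then $\frac12S\le R\le(1-\frac1{2\kappa})S$, and hence $\tilde R=e^{\pm4\eta}R$. Let $V=\sum_{j\ge0}R^j$ and $\tilde V=\sum_{j\ge0}\tilde R^j$.

Fix $(s,s')$, and give the integer $j$ the probability $R^j(s,s')/V(s,s')$. We have $R^j(s,s')\le e^{-j/(2\kappa)}$ and $V(s,s')\ge p_0/2$, so $\mathbb Ee^{j/(4\kappa)}\le10\kappa/p_0$. Put $\omega=16\kappa\eta\log(10\kappa/p_0)$. Jensen's inequality gives $\mathbb Ee^{4\eta j}\le e^\omega$ and $\mathbb Ee^{-4\eta j}\ge e^{-\omega}$. Thus $\tilde V=e^{\pm\omega}V$.

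The $D\times D$ matrix $\frac12BVA$ is positive. It is stochastic, because $\frac12A\mathbf 1=(\mathrm{Id}-R)\mathbf 1$. Let $\gamma$ be its stationary law. Stationarity of $\pi_S$ reads $\pi_S=\frac12\pi_SABV$. Multiplying by $A$ shows that $\pi_SA\propto\gamma$, so $\pi_S\propto\gamma BV$. The same holds with tildes.

By the Markov chain tree theorem, each entry of $\gamma$ is proportional to a sum of products of $D-1$ entries of $\frac12BVA$. Hence $\tilde\gamma=e^{\pm2(D-1)\omega}\gamma$. Normalizing $\tilde\gamma B\tilde V$ gives $\pi_{\tilde S}=e^{\pm4D\omega}\pi_S$. ∎

To prove Theorem 4.2, apply the lemma to $S=P$. Its entries are at least $\Lambda^{-K}$, and $\tilde P=e^{\pm(4J+6)K\eta}P$. ∎

### B.5 Proof of Theorem 4.1

We replace the state space by a random sample, in the spirit of Rust (1997).

**Lemma B.6.** *Let $\eta\le\frac18$. Let $\nu$ be a positive law and $\chi$ a nonnegative measure of mass at most $\eta^2$. Let $\mathcal P$ be a finite family of laws $\rho$ satisfying $\rho\le\Theta\nu+\chi$. Draw $M\ge\Theta^2\eta^{-2}\log(2|\mathcal P|/\eta)$ independent points $u_i$ from $\nu$. With probability at least $1-2\eta$,*
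$$\frac1M\sum_i\frac{\rho(u_i)}{\nu(u_i)}=e^{\pm3\eta}\qquad\text{for all }\rho\in\mathcal P.$$

*Proof.* Split $\rho$ into $\min(\rho,\Theta\nu)$ and a remainder that is at most $\chi$. The first part has mass in $[1-\eta^2,1]$. By Hoeffding's inequality, with probability at least $1-\eta$, its estimate is within $\eta$ of its mass for every $\rho$. By Markov's inequality, $\frac1M\sum_i\chi(u_i)/\nu(u_i)\le\eta$ with probability at least $1-\eta$. ∎

Let $\nu$ be the uniform mixture of the list in Proposition 3.3. Summing the first bound of (2) over $x_{I^c}$ gives
$$\mathrm{Law}_\mu(x_I)\le e^{\Lambda^C}\nu+\chi,\qquad\text{where }\chi\text{ has mass at most }e^{-\Lambda}.\tag{10}$$
We can sample and evaluate $\nu$ by dynamic programming. We may also use (10) with any larger value of $\Lambda$, since the margin condition does not involve $\Lambda$.

Let $A,B,D,\kappa$ be as in B.3. They are used only in the analysis; the algorithm needs only upper bounds on $D$ and $\kappa$. Let $\eta$ be a small number, fixed in Step 3.

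**Step 1: Transition probabilities.** Use (10) with $I=[N]$ and parameter $\Lambda+2\log(1/\eta)$. By (4) and Lemma B.6, the average of $e^{\mathcal H(\mathbf x)}/\nu(x)$ over samples from $\nu$ estimates any given entry of $P$ or $P^2$ within $e^{\pm3\eta}$. Taking medians lowers the failure probability to any $\delta\le\frac12$, in time $\exp((\Lambda+\log\frac1\eta)^C)\log\frac1\delta$.

**Step 2: One sample for all endpoints.** Consider the laws
$$\rho^{s,s'}(u)=\frac{P(s,u)P(u,s')}{P^2(s,s')},\qquad\nu_{zz'}(u)=\frac{B(z,u)A(u,z')}{(BA)(z,z')}.$$
From $P\le\kappa AB$ and $(AB)^2\le P^2$, we get
$$\rho^{s,s'}\le\kappa^2\sum_{z,z'}\frac{A(s,z)\,(BA)(z,z')\,B(z',s')}{P^2(s,s')}\,\nu_{zz'}\le\kappa^2\sum_{z,z'}\nu_{zz'}.$$
The last expression does not depend on $s,s'$.

Since $B=bG^n$ and $A=G^na/D$, each $\nu_{zz'}$ is a mixture of middle-window laws of bridges with $N=(2n-1)K$. These bridges satisfy the margin condition, so they share one mixture $\nu$. Apply (10) to them with parameter $\Lambda+2\log(\kappa D/\eta)$, and sum over $z,z'$. We obtain a single measure $\chi$, of mass at most $\eta^2$, such that
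$$\rho^{s,s'}\le\Theta\nu+\chi\quad\text{for all }s,s',\qquad\log\Theta\le\big(\Lambda+\log\tfrac1\eta\big)^C.$$
Draw the prompts $u_i$ from this $\nu$, and apply Lemma B.6 with $|\mathcal P|\le T^{2K}$. We can take $\log M\le(\Lambda+\log\frac1\eta)^C$. With probability at least $1-2\eta$,
$$\sum_i\frac{P(s,u_i)P(u_i,s')}{M\nu(u_i)}=e^{\pm3\eta}P^2(s,s')\qquad\text{for all }s,s'.\tag{11}$$

**Step 3: The reduced chain.** Assume (11). Summing it over $s'$ gives $Z(s):=\sum_iP(s,u_i)/(M\nu(u_i))=e^{\pm3\eta}$. Define the row-stochastic matrices
$$X(s,i)=\frac{P(s,u_i)}{M\nu(u_i)Z(s)},\qquad Y(i,s')=P(u_i,s').$$
Then
$$XY=e^{\pm6\eta}P^2,\qquad(YX)(i,j)=e^{\pm3\eta}\,\frac{P^2(u_i,u_j)}{M\nu(u_j)}.$$
Let $\lambda^*$ be the stationary law of $YX$. Then $\lambda^*Y$ is the stationary law of $XY$.

By Step 1 with $\delta=\eta/M^2$, with probability at least $1-\eta$, the row-normalized matrix $\hat S$ computed by the algorithm satisfies $\hat S=e^{\pm12\eta}YX$. We now apply Lemma B.5 twice.

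- The matrix $P^2$ has entries at least $\Lambda^{-K}$, and $A(BP)\le P^2\le\kappa A(BP)$. This compares $\lambda^*Y$ with $\pi$.
- The matrix $YX$ has entries at least $\Lambda^{-K}/(2M)$. It satisfies $A'(BX)\le YX\le\kappa A'(BX)$, where $A'(i,z)=A(u_i,z)$. This compares $\lambda$ with $\lambda^*$.

In both cases the inner dimension is $D$, which does not depend on $\eta$. Hence
$$\lambda Y=e^{\pm\eta''}\pi,\qquad\eta''\le D\kappa K\,\eta\,\big(\Lambda+\log\tfrac1\eta\big)^C.$$
Choose $\eta=\exp(-(\Lambda+\log\frac1\epsilon)^{C_6})$ with $C_6$ large. Then the hypotheses of Lemma B.5 hold, $\eta''\le\epsilon$, and the failure probability is at most $3\eta\le\epsilon$. Computing $\lambda$ costs $O(M^3)$. The total time is $\exp((\Lambda+\log\frac1\epsilon)^C)$, and Proposition 3.2 gives the stated bound.

To sample, run the model from $u_i$ with $i\sim\lambda$. To estimate $\pi(s)$, estimate each $P(u_i,s)$ by Step 1. In both cases, replace $\epsilon$ by $\epsilon/3$. ∎

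### B.6 Proof of Theorem 4.3

Maximum clique is NP-hard on circulant graphs (Codenotti et al., 1998). Taking complements, so is computing the independence number $\alpha$ of a circulant graph on $\mathbb Z_q$. We may assume that $q$ is large. Fix an integer $k\ge\max\{7,1/\gamma\}$ and set
$$b=q^k,\qquad K+1=qb,\qquad\beta=\log q\le\gamma\log K.$$

**Step 1: The energy.** Let $\mathrm{Ent}(y)$ be the entropy of a $\pm1$ variable with mean $y$. The function $f(y)=y^2+\mathrm{Ent}(y)$ has exactly two maximizers $\pm y_*$, with $y_*\approx0.96$, and both are nondegenerate. Hence $f(y)\le f_*-c(|y|-y_*)^2$ on $[-1,1]$, where $f_*=f(y_*)$ and $c>0$.

For $y\in[-1,1]^q$, put $\iota_v=(1+y_v/y_*)/2$ and
$$\Phi(y)=\sum_v\iota_v-2\sum_{\text{edges }\{u,v\}}\iota_u\iota_v .$$
On $\{\pm y_*\}^q$, the function $\Phi$ is integer-valued with maximum $\alpha$. Its partial derivatives are $O(q)$ on $[-1,1]^q$.

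For $x\in\{\pm1\}^{K+1}$, let $\bar x_v$ be the mean of $x$ over the positions congruent to $v$ modulo $q$. The energy
$$\mathcal E(x)=b\Big(\sum_v\bar x_v^2+q^{-4}\Phi(\bar x)\Big)$$
is invariant under cyclic shifts, because the graph is circulant. Let $p$ be the kernel of Lemma 3.5.

**Step 2: The transformer.** Since $\mathcal E$ is quadratic, $p(a\mid s)\propto\exp\big(a(g_0+\sum_jg_js_j)\big)$. Here $|g_0|=O(q^{-3})$. For $j\in[K]$, we have $g_j=2/b$ if $q$ divides $j$, and $|g_j|\le q^{-4}/b$ otherwise.

Give position $j$ the score $1$ if $q$ divides $j$, and the score $0$ otherwise. Its attention weight $w_j$ is then at least $1/(2b)$ in the first case and at least $1/(2qb)$ in the second. Give it the value $g_0+g_js_j/w_j$, which is at most $5$ in absolute value. The attention output is exactly $g_0+\sum_jg_js_j$.

Store the score and the value, divided by $6$, in $e_j(s_j)\in\mathbb R^2$. Fixed linear maps $\sigma,v,\Psi,W_U$ then realize $p$. By the tree theorem, rounding the instance to $\mathrm{poly}(K)$ bits changes $\pi$ by $o(1)$ in total variation.

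**Step 3: Decoding.** Append one generated token to a sample of $\pi$. By Lemma 3.5, the result has the Gibbs law. By the entropy bounds for binomial coefficients, the total weight of $\{\bar x=y\}$ lies between $(b+1)^{-q}e^{b\mathcal F(y)}$ and $e^{b\mathcal F(y)}$, where
$$\mathcal F(y)=\sum_vf(y_v)+q^{-4}\Phi(y).$$
Let $\hat y$ be a point of $\{\pm y_*\}^q$ nearest to $y$, and let $d_v=|y_v-\hat y_v|$. Then
$$\mathcal F(y)\le qf_*+q^{-4}\Phi(\hat y)+\sum_v\big(O(q^{-3})d_v-cd_v^2\big)\le qf_*+q^{-4}\Phi(\hat y)+O(q^{-5}).$$
Rounding an optimal point of $\{\pm y_*\}^q$ gives an attainable $y$ with $\mathcal F(y)\ge qf_*+q^{-4}\alpha-O(q/b)$. There are $(b+1)^q$ attainable points. So, for $y=\bar x$, the probability that $\Phi(\hat y)\le\alpha-1$ is at most
$$(b+1)^{2q}\,e^{-bq^{-4}/2}=o(1).$$
A sampler with total variation error $\frac14$ therefore reveals $\alpha$ with probability at least $\frac34-o(1)$. ∎
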